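# Maximum A Posteriori Path Estimation with Edited Traces: A Proof by Expanding One Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Repairing an observation trace means editing it so that a model explains it as well as possible. Wilson and Philipose showed how to find the best repair with $K$ insertions and deletions for a Hidden Markov Model (HMM) with $N$ states and a trace of length $T$, with a stated running time of $O(TN^2K^3)$. We prove their result by multiplying out one product of matrices over $(\max,\times)$. The product can be evaluated in $O(TN^2(K+1))$ arithmetic operations after one pass over the emission table. It also gives every entry of their original table, once the misprints in that table are corrected. Changing the matrices covers semi-Markov models, with durations included in the maximization, and temporal constraints checked by a finite automaton.

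## 1 Introduction

A system that grades how someone makes tea, or carries out a medical procedure, is more useful if it can say what should have been done differently. Wilson and Philipose [12] made this an optimization problem. Given an HMM of the activity and a recorded trace, one spends $K$ insertions and deletions to make the trace, together with a hidden path, as likely as possible. Their main result is that the $k$-Edit Viterbi (KEV) algorithm solves this problem in polynomial time. The proof uses a lemma on composing edits, a lemma on which symbol to insert, and an induction over a trellis whose paths can jump across columns.

The literature on error correction offers a shorter route. Wagner [11] corrects a string against a regular language, and Amengual and Vidal [3] study Viterbi parsing with errors. Allauzen and Mohri [2] compose a string, an edit transducer and a weighted automaton, and then compute a shortest path. Adding an edit counter, as in a Levenshtein automaton [10], adapts that construction to trace repair. This is the simplest earlier argument we know. It still requires one to build an auxiliary machine, identify its paths with repairs, and justify an algorithm for optimizing over those paths.

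This paper does without the auxiliary machine. An edit, as defined in [12], is a separate choice at each position of the trace. A maximum over all edits therefore factors into a product with one factor per position. Expanding the product gives the problem statement, and evaluating it from left to right gives the algorithm. The algebra is classical [1, 6], and the contribution is the short proof it gives for this theorem. No proof below relies on a cited result.

## 2 Overview

The argument has three ingredients.

**Writing maxima as sums** On nonnegative reals, write $a\oplus b=\max(a,b)$, and let an empty maximum be $0$. Multiplication distributes over $\oplus$. All matrix products below use $\oplus$ as their addition, so $(XY)_{ji}=\max_h X_{jh}Y_{hi}$.

**Counting edits** Each edit is marked by a formal variable $z$ that commutes with all matrices. The coefficient of $z^k$ is then a maximum over choices that use $k$ edits. In every series below, each power of $z$ receives finitely many terms, so convergence plays no role.

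**Listing the choices** Let $M_x$ be the matrix that scores a symbol $x$. Then $M_x\oplus zI$ means "keep $x$, or pay one edit to delete it", and $\bigoplus_{r\ge0}(z\bigoplus_x M_x)^r$ means "insert any string, paying one edit per symbol".

Running times count multiplications, comparisons and table lookups at unit cost.

## 3 Trace Repair for Hidden Markov Models

An HMM has states $1,\dots,N$, a finite alphabet $O$, initial probabilities $\pi_i$, transition probabilities $A_{ji}$ and emission probabilities $B_{ix}$. As in [12], add a start state $0$ with $A_{0i}=\pi_i$. A path $s=s_1\dots s_n$ through the states $1,\dots,N$ and a string $w=x_1\dots x_n$ have joint likelihood

$$p(s,w)=\prod_{h=1}^{n}A_{s_{h-1}s_h}B_{s_hx_h},\qquad s_0=0 .$$

The empty path ends in state $0$ and has likelihood $1$.

### 3.1 The Repair Problem and Its Solution

Fix a trace $y=y_1\dots y_T$ with $T\ge1$. An *edit vector* on $y_1\dots y_t$ is a list $e=((b_1,w_1),\dots,(b_t,w_t))$ of bits $b_\tau$ and strings $w_\tau\in O^*$. It replaces $y_\tau$ by $y_\tau w_\tau$ if $b_\tau=0$, and by $w_\tau$ if $b_\tau=1$. Its cost is $|e|=\sum_\tau(b_\tau+|w_\tau|)$. When $|e|=k$, the resulting string $e(y_1\dots y_t)$ is a *$k$-edit* of $y_1\dots y_t$.

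**Definition 1. (Repaired MAP Path Estimation, RMAP [12])** *Given an HMM, a trace $y$ and an integer $K\ge0$, find a $K$-edit $w$ of $y$ and a path $s$ that maximize $p(s,w)$.*

Like KEV, we require $w$ to be nonempty. To admit the empty string, allow $i=0$ in the termination step below.

For $x\in O$, let $M_x$ be the matrix indexed by $0,\dots,N$ with $(M_x)_{ji}=A_{ji}B_{ix}$ for $i\ge1$ and $(M_x)_{j0}=0$. For $w=x_1\dots x_n$, put $M_w=M_{x_1}\cdots M_{x_n}$, the empty product being $I$. Let $\alpha$ be the row vector $(1,0,\dots,0)$. By the definition of the matrix product,

$$(\alpha M_w)_i=\max\{p(s,w): s\text{ ends in }i\}. \tag{1}$$

Now define

$$M_*=\bigoplus_{x\in O}M_x,\qquad S=\bigoplus_{r\ge0}(zM_*)^r,\qquad V_t=\alpha\,(M_{y_1}\oplus zI)S\,\cdots\,(M_{y_t}\oplus zI)S .$$

**Lemma 1. (Product Formula)** *With $e$ ranging over the edit vectors on $y_1\dots y_t$,*

$$V_t=\bigoplus_e z^{|e|}\,\alpha M_{e(y_1\dots y_t)} . \tag{2}$$

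*Proof.* Multiplying out the powers of $M_*$ gives $S=\bigoplus_{w\in O^*}z^{|w|}M_w$. Now multiply out $V_t$. For each $\tau$, a term chooses either $M_{y_\tau}$ (put $b_\tau=0$) or $zI$ (put $b_\tau=1$), and then one term $z^{|w_\tau|}M_{w_\tau}$ of $S$. Such a list of choices is exactly an edit vector $e$, and its product is $z^{|e|}\alpha M_{e(y_1\dots y_t)}$. □

Table 1 evaluates the product.

| Step | Computation |
|---|---|
| Initialization | $v_{0,0}=\alpha$; $\;v_{0,k}=0$ for $k>0$; $\;v_{t,-1}=0$ for all $t$ |
| Iteration, for $t=1,\dots,T$ and $k=0,\dots,K$ | $v_{t,k}=v_{t-1,k}M_{y_t}\;\oplus\;v_{t-1,k-1}\;\oplus\;v_{t,k-1}M_*$ |
| Termination | Choose $i\ge1$ maximizing $(v_{T,K})_i$. |
| Backtracking | Follow maximizing terms back to $t=0$. Read the three kinds of term as keeping $y_t$, deleting $y_t$, and inserting a symbol that attains the entry of $M_*$ used. |

*Table 1: Evaluating the product. Each $v_{t,k}$ is a row vector.*

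**Theorem 1.** *Table 1 solves RMAP in $O(TN^2(K+1)+N|O|)$ time.*

*Proof.* Substituting $S=I\oplus zSM_*$ for the last factor of $V_t$ gives

$$V_t=V_{t-1}M_{y_t}\oplus zV_{t-1}\oplus zV_tM_*,\qquad V_0=\alpha .$$

Comparing coefficients shows that $v_{t,k}$ is the coefficient of $z^k$ in $V_t$. By (1) and (2), $\max_{i\ge1}(v_{T,K})_i$ is the optimum of RMAP.

If the optimum is positive, backtracking visits only positive entries, so it ends at $(v_{0,0})_0=1$. Read forward, it keeps or deletes each $y_t$ and then inserts a string, at total cost $K$. The matrix entries it uses multiply to the optimum, and their product is $p(s,w)$ for the states $s$ and symbols $w$ selected. If the optimum is $0$, every feasible pair is optimal, so append any $K$ symbols to $y$ and take any path.

Since $(M_*)_{ji}=A_{ji}\max_xB_{ix}$ for $i\ge1$, the matrix $M_*$ and its maximizing symbols take $O(N^2+N|O|)$ time to compute. Each of the $T(K+1)$ iterations takes $O(N^2)$ time, and backtracking takes $O(T+K)$. □

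This completes the proof of the main result. The term $N|O|$ pays for finding the likeliest symbol of each state, which KEV also needs but does not count. The last row of the table holds the optimum for every $k\le K$. It therefore also gives the best repair with at most $K$ edits, and the least $k\le K$, if any, that reaches a given likelihood threshold.

### 3.2 Soundness of the Original Algorithm

Theorem 1 does not depend on this subsection. Here we show that the product formula also yields the statement about KEV's own table, Lemma 3 of [12].

KEV has columns $c=(t,a)$ for $1\le t\le T$ and $0\le a\le K$. They are ordered lexicographically, between a start column and an end column. Column $(t,0)$ is *original*, with cost $g_c=0$ and symbol $x_{ic}=y_t$ in every state $i$. A column with $a>0$ is *added*, with cost $g_c=1$ and a symbol $x_{ic}$ maximizing $B_{ix}$. Let $d(c',c)$ count the original columns strictly between $c'$ and $c$.

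The only nonzero entry of the start column is $\delta_{\mathrm{start},0,0}=1$. For $c=(t,a)$ and $0\le k\le K$, KEV sets $\delta_{c,0,k}=0$ and, for $i\ge1$,

$$\delta_{c,i,k}=\max\{\delta_{c',j,\kappa}\,A_{ji}B_{ix_{ic}} : c'<c,\ 0\le j\le N,\ \kappa+d(c',c)+g_c=k\}.$$

It finishes with

$$\delta_{\mathrm{end},i,k}=\max\{\delta_{c',i,\kappa}: c'<\mathrm{end},\ \kappa+d(c',\mathrm{end})=k\},$$

and it stores a pointer to a maximizer of each entry.

A *$(k,a)$-edit* of $y_1\dots y_t$ is a $k$-edit given by a vector whose last pair is restricted. For $a=0$, we require that $b_t=0$ and that $w_t$ be empty. For $a>0$, we require $1\le|w_t|\le a$.

These conventions follow the prose of [12] where its formulas differ. As printed, the formulas number the columns inconsistently, charge a deletion between consecutive original columns, initialize $k=1,\dots,K$ in place of $k=0$, and reverse the condition on $b_t$.

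**Theorem 2.** *With these conventions, $\delta_{(t,a),i,k}$ is the maximum of $p(s,w)$ over $(k,a)$-edits $w$ of $y_1\dots y_t$ and paths $s$ ending in $i$. The entry $\delta_{\mathrm{end},i,k}$ is the corresponding maximum over all $k$-edits of $y$. The pointers from any positive entry give a maximizer. The table can be filled in $O(TN^2(K+1)^2+N|O|)$ time.*

*Proof.* Discard powers of $z$ above $z^K$. Let $\delta_c$ be the row vector with entries $\bigoplus_k\delta_{c,i,k}z^k$, and put $U_c=\bigoplus_{c'<c}z^{d(c',c)}\delta_{c'}$. Then $U_{(1,0)}=\alpha$ and $U_{\mathrm{end}}=\delta_{\mathrm{end}}$. With $c^+$ the column after $c$, the definitions read

$$\begin{aligned}
c=(t,0):\quad&\delta_c=U_cM_{y_t}, & U_{c^+}&=\delta_c\oplus zU_c=U_c(M_{y_t}\oplus zI);\\
c\text{ added}:\quad&\delta_c=zU_cM_*, & U_{c^+}&=U_c\oplus\delta_c=U_c(I\oplus zM_*).
\end{aligned}$$

Because $X\oplus X=X$, we have $(I\oplus zM_*)^a=\bigoplus_{r=0}^a(zM_*)^r$, which equals $S$ when $a=K$. Thus KEV accumulates the product of Lemma 1, and

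$$\delta_{\mathrm{end}}=V_T,\qquad \delta_{(t,0)}=V_{t-1}M_{y_t},\qquad \delta_{(t,a)}=V_{t-1}(M_{y_t}\oplus zI)\bigoplus_{r=1}^a(zM_*)^r\quad(a>0).$$

The last two expressions expand to (2) with the final pair restricted as in a $(k,a)$-edit. Equation (1) now gives the stated values.

The pointers from a positive entry lead back to $\delta_{\mathrm{start},0,0}$. Treat skipped original columns as deletions and visited added columns as insertions. This gives an edit of the required kind and a path whose joint likelihood is that entry. Finally, if maximizers are stored with $U_c$, the updates above take $O(N^2(K+1))$ time for each of the $T(K+1)$ columns. □

## 4 Trace Repair for HSMMs

The product formula holds for arbitrary nonnegative matrices, so richer models need only different matrices. Take matrices $M_x$ on $n$ indices, with one start index and a set of final indices. A walk $u_0\dots u_r$ on a string $x_1\dots x_r$ has *weight* $\prod_h(M_{x_h})_{u_{h-1}u_h}$.

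**Corollary 1.** *Suppose all the $M_x$ vanish outside a given list of $E$ positions. Suppose also that the entries of $M_x$ and $M_*$, and a symbol attaining each entry of $M_*$, are available in constant time. Then $O(T(K+1)(n+E))$ time suffices to find a $K$-edit of $y$ and a start-to-final walk on it of maximum weight, or to report that no such pair has positive weight.*

*Proof.* Let $\alpha$ be the unit vector at the start index, and terminate over the final indices. Equation (1) holds with walk weights in place of $p$, so the proofs of Lemma 1 and Theorem 1 apply. Each iteration takes $O(n+E)$ time. □

In a Hidden Semi-Markov Model (HSMM), a visit to state $i$ lasts $l\ge1$ steps with probability $D_{il}$ and emits one symbol per step. As in the HSMM recursion of [12], a path specifies its visits and their durations. Its likelihood has a factor $A_{ji}D_{il}$ for each visit of length $l$ to $i$ entered from $j$, and a factor $B_{ix}$ for each symbol $x$ emitted in $i$. Let there be $|D|$ possible durations, the largest being $L$.

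**Corollary 2.** *For an HSMM, with durations included in the path, $O(T(K+1)(N^2|D|+NL)+N|O|)$ time suffices to solve RMAP or to report that its optimum is zero.*

*Proof.* We use the standard device of recording the time left in a visit [13]. The indices are the start index $(0,0)$ and the pairs $(i,r)$ with $1\le i\le N$ and $0\le r<L$. The final indices are $(i,0)$ with $i\ge1$. The only entries of $M_x$ that may be nonzero are

$$(M_x)_{(j,0),(i,l-1)}=A_{ji}D_{il}B_{ix},\qquad (M_x)_{(i,r),(i,r-1)}=B_{ix}\quad(r\ge1).$$

A visit of length $l$ is one step of the first kind followed by $l-1$ forced steps of the second. Hence start-to-final walks are exactly the nonempty HSMM paths, and weight equals likelihood. The matrix $M_*$ is obtained by replacing $B_{ix}$ with $\max_xB_{ix}$. Apply Corollary 1 with $n+E=O(N^2|D|+NL)$. □

The bound stated in [12] is $O(TN^2|D|LK^3)$. No $K$-edit is longer than $T+K$, so longer durations can be discarded. Unbounded duration distributions are therefore covered with $|D|,L\le T+K$.

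## 5 Trace Repair for Constrained HMMs

A temporal constraint has the form $\mathcal C=\phi_1\,\mathcal E\,\phi_2\,\mathcal E\cdots\mathcal E\,\phi_W$. Each $\phi_j$ is a Boolean formula of size at most $P$ about the current state and symbol. The recursive definition of satisfaction in [12] has no base case, so we follow the explanation that accompanies it.

Say that a sequence of state–symbol pairs *completes* $m$ if $\phi_{m+1},\dots,\phi_W$ hold at some strictly increasing positions in it. Every sequence completes $W$. A sequence *satisfies* $\mathcal C$ if, whenever some $\phi_j$ holds at a position, the part strictly after that position completes $j$.

**Corollary 3.** *With this meaning of satisfaction, $O(T(K+1)N^2W^2+N|O|WP)$ time suffices to solve RMAP over the pairs $(s,w)$ that satisfy $\mathcal C$, or to report that none has positive likelihood. If the formulas mention only states, the time is $O(T(K+1)N^2W+N|O|+NWP)$.*

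*Proof.* For $1\le m\le W$ and a pair $(i,x)$, let $m'=m+1$ if $m<W$ and $\phi_{m+1}(i,x)$ holds, and let $m'=m$ otherwise. Put

$$f(m,i,x)=\min\bigl(\{m'\}\cup\{j:\phi_j(i,x)\text{ holds}\}\bigr).$$

Call a sequence *$m$-good* if it satisfies $\mathcal C$ and completes $m$. Completing an index implies completing every larger one. It follows that $(i,x)u$ completes $m$ exactly when $u$ completes $m'$, and that $(i,x)u$ is $m$-good exactly when $u$ is $f(m,i,x)$-good. The empty sequence is $m$-good only for $m=W$. So a sequence satisfies $\mathcal C$ exactly when iterating $f$ along it leads from $W$ to $W$.

Use indices $(i,m)$, with start index $(0,W)$ and final indices $(i,W)$ for $i\ge1$. Set

$$(M_x)_{(j,m),(i,f(m,i,x))}=A_{ji}B_{ix}\qquad(i\ge1),$$

and let all other entries be zero. The start-to-final walks of positive weight are exactly the nonempty satisfying paths of positive likelihood, and weight equals likelihood.

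Tabulating $f$ and the values $\max\{B_{ix}:f(m,i,x)=\mu\}$, with maximizing symbols, takes $O(N|O|WP+NW^2)$ time. These tables give the entries of $M_x$ and $M_*$, so Corollary 1 applies with $E=O(N^2W^2)$. If the formulas mention only states, $f$ does not depend on $x$. Then $E=O(N^2W)$, and the tables take $O(N|O|+NWP)$ time. □

The repair algorithm of [12] is limited to formulas about states, with a stated bound of $O(TN^2K^3W^2P)$. Corollary 3 also admits formulas about observations. Any other meaning of satisfaction that a deterministic finite automaton can check is handled by using that automaton in place of $f$, with its own start and accepting states. For example, requiring uses of a stove knob to come in on–off pairs needs two states. Pairing a sequence model with an automaton is an established method, used by Papay et al. [8] for conditional random fields and by Patel and Damiano [9] for HMMs.

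## 6 Evaluation

**What is removed from the original proof?** The edit composition lemma of [12] is unnecessary, because the terms of the product are edit vectors by definition. The lemma on the best symbol to insert is also unnecessary, because $M_*$ includes every symbol from the outset. The distributive law replaces the trellis induction. Theorem 1 uses no added columns, jumps or $(k,a)$-edits. They appear in Section 3.2 only to state and recover the original claim.

**What is removed from the automaton proof?** Allauzen and Mohri [2] minimize the sum of an edit cost and a model cost. To obtain RMAP by their method, one builds a transducer with a counter and checks that it produces exactly the $K$-edits. One then appeals to weighted composition with empty moves, checks that the result is acyclic, and appeals to a shortest-path algorithm. Here Lemma 1 and the identity $S=I\oplus zSM_*$ do all of that work. A direct proof in the style of Wagner [11] would propose a recurrence and verify it by cases on the last edit, using an optimal-substructure argument. Here the recurrence comes from one substitution. All three routes lead to essentially the same recurrence, so we do not claim Table 1 as a new algorithmic technique.

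**Which ideas are borrowed?** Scoring strings by matrix products over a semiring, and the series $S$, are standard in the theory of weighted automata [6]. Aji and McEliece [1] present the Viterbi algorithm as an instance of the distributive law. Bouchard-Côté [4] replaces graph constructions on string transducers by matrix algebra. Marking a cost with $z$ is the usual generating-function device, and it is a case of the semiring lifting of Emoto et al. [5] and Little et al. [7]. The closest formula we know is the scalar product over subsequences in [7], which corresponds to allowing deletions only. Lemma 1 adds insertions and hidden states to that idea.

## 7 Conclusions

The optimal likelihoods of the repairs of a trace can be read from the coefficients of

$$\alpha\prod_{t=1}^{T}\bigl[(M_{y_t}\oplus zI)\,S\bigr].$$

Expanding this product proves the trace repair theorem of Wilson and Philipose, and evaluating it takes time linear in the edit budget. Its partial products give the entries of their corrected table. The semi-Markov and constrained versions, as defined above, follow by changing the matrices.
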